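# A Random-Walk Proof of a Corrected Boosting Theorem for Multi-label Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the boosting theorem for the LdSM multi-label decision trees of Majzoubi and Choromanska. The theorem is false as printed, even when every split is perfect, so it cannot be proved at full strength. We give counterexamples and prove two corrected statements from one elementary lemma on random walks. The first recovers the printed bound, with its constant, for small target errors. It uses an identity that the original proof also uses and that cannot be dropped. The second holds for every target error and needs no such identity, provided that an example sent to both children divides its weight between them. The proofs use no entropy and rely on no earlier result about trees.

## 1 INTRODUCTION

In multi-label classification each example carries a set of labels, here $r$ out of $K$. An LdSM tree [Majzoubi and Choromanska, 2020] sends an example to one or both children of each node and predicts from the leaves that it reaches. The main theorem of that paper, its Theorem 2, concerns balanced splits with advantage $\gamma$ that send a fraction $b$ of the examples both ways. It asserts that, for every $\alpha$, a tree with $t$ internal nodes has error at most $\alpha$ once

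$$t+1\;\ge\;\left(\frac1\alpha\right)^{\frac{16\ln K}{c\,r^2\gamma^2(1-b)\log_2 e}},\tag{1}$$

where $c\in(0,1]$ is a constant in a lower bound on leaf weights.

Most guarantees of this kind follow Kearns and Mansour [1999] in tracking an *impurity* such as entropy [Takimoto and Maruoka, 2003; Choromanska and Langford, 2015; Jernite et al., 2017]. The LdSM proof bounds the entropy drop by strong concavity, solves a recursion, and converts entropy to error. The shortest analysis that we know is that of Daumé et al. [2017], who assume an additive entropy drop at each node and sum a harmonic series. To use it here one would still have to derive that drop from the advantage.

Our approach needs no impurity. Each label bets on the direction of every step down the tree. A fixed label plays a fair game, while the true label gains in proportion to the depth. The best of $K$ fair games cannot gain for long, so the tree is shallow. We obtain the following.

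- The printed theorem is false for $2^{-cr^2/8}\le\alpha<1$, even for perfect splits (Proposition 1).
- It is true for $\alpha\le 2^{-cr^2}$ if each node's histogram is the average of its children's (Theorem 1). The original proof takes this identity for granted. Without it the error need not tend to zero (Proposition 2).
- If examples sent both ways divide their weight, then $t+1\ge(2/\alpha)^{4\ln(K/r)/\gamma^2}$ suffices for every $\alpha$ and every overlap (Theorem 2).

The ingredients are known. Long and Servedio [2005] analyzed boosting through random walks. Our exponential-moment step is the standard one for maxima of sub-Gaussian variables [Boucheron et al., 2013, Section 2.5], which Russo and Zou [2015] extend to randomly selected indices. Lemma 1 could also be derived from Pinsker's inequality and the argument of Daumé et al., whose bound likewise gives a tree size independent of $\alpha$. Fractional examples appear in C4.5 [Quinlan, 1993]. Our contribution is the direct proof, the corrected statements and the counterexamples.

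Section 2 fixes the setting, Section 3 treats the printed theorem, Section 4 gives the modified algorithm, and Section 5 concludes. All proofs are in the Supplement.

## 2 OBJECTIVE FUNCTION AND ASSUMPTIONS

An example $(x,y)$ is drawn from a fixed distribution, with $y\subseteq\{1,\dots,K\}$ and $|y|=r<K$. A tree predicts a set $\hat y$ of $r$ labels from the leaves that $x$ reaches. Its error is $e_r=\mathbb E|\hat y\setminus y|/r$.

A node $v$ has children $vR$ and $vL$, weight $w_v=P(x\text{ reaches }v)$, and histogram

$$\pi_v(i)=\tfrac1r\,P(i\in y\mid x\text{ reaches }v).$$

Thus $\pi_v$ is a probability vector with entries at most $1/r$. Let $P_R$ and $P_L$ be the probabilities that an example at $v$ is sent right and left. Let $P_R^i$ and $P_L^i$ be the same probabilities given $i\in y$. Every example is sent at least one way.

The LdSM objective combines three terms: the imbalance $|P_R-P_L|$, the *advantage* $\sum_i\pi_v(i)|P_R^i-P_L^i|$, and the *overlap* $b_v=P_R+P_L-1$. The boosting theorem uses it only through the following condition.

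**Assumption 2.1 (Weak splits).** Every split made has $P_R=P_L$, advantage at least $\gamma\in(0,1]$, and overlap at most $b<1$.

**Claim** [Majzoubi and Choromanska, 2020, Theorem 2]. *Grow a tree by always splitting a heaviest leaf. Suppose that Assumption 2.1 holds and that, after $s$ splits, some leaf has weight at least $c/(s+1)$. Then (1) implies $e_r\le\alpha$.*

The original assumption says that a split with advantage $\gamma$ exists for every distribution. Its proof applies this to the splits actually made, as we do. Our counterexamples satisfy both forms. The weight condition holds automatically for every $c\le1$, because each example reaches one of the $s+1$ leaves.

The original proof also writes a node's histogram as a convex combination of its children's. For a balanced split that identity is the following.

**Assumption 2.2 (Averaging).** At every internal node, $\pi_v=\frac12(\pi_{vR}+\pi_{vL})$.

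By Bayes' rule, a balanced split has

$$\pi_{vR}(i)=\frac{2\pi_v(i)P_R^i}{1+b_v},\qquad \pi_{vL}(i)=\frac{2\pi_v(i)P_L^i}{1+b_v}.\tag{2}$$

So Assumption 2.2 says that all labels present at a node have the same chance of being sent both ways. It is automatic when $b=0$.

## 3 THEORETICAL RESULTS

### 3.1 A General Bound on the Depth

Both of our theorems follow from the next lemma.

**Lemma 1.** *Let each node $v$ of a finite binary tree carry a probability vector $\pi_v$ on $\{1,\dots,K\}$ with entries at most $1/r$. Suppose that, for some $\delta>0$, every internal node satisfies*

$$\pi_v=\tfrac12(\pi_{vR}+\pi_{vL})\qquad\text{and}\qquad\tfrac12\|\pi_{vR}-\pi_{vL}\|_1\ge\delta .$$

*Walk from the root to a leaf by fair coin tosses, and let $N$ be the number of steps. Then $\mathbb EN\le2\ln(K/r)/\delta^2$.*

### 3.2 Relation to the Multi-label Error

#### 3.2.1 Ideal Case

The Claim already fails for perfect splits.

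**Proposition 1.** *Fix $r\ge1$, $c\in(0,1]$ and $2^{-cr^2/8}\le\alpha<1$. There are a distribution and a tree, grown heaviest leaf first, such that Assumptions 2.1 and 2.2 hold with $\gamma=1$ and $b=0$, inequality (1) holds, and $e_r>\alpha$.*

For a small instance, take $K=40$ and $r=10$, with four disjoint and equally likely label sets. With $c=1$, inequality (1) promises error $1/4$ after one perfect split. The error is $1/2$.

**Remark 1.** The original proof treats histograms of total mass $r$ as having entropy at most $\ln K$ and concavity modulus $1$. The correct values are $r\ln(K/r)$ and $1/r$, which accounts for the factor $r^2$. Its last step also replaces the ratio of initial to target entropy by $1/\alpha$.

#### 3.2.2 Real Case: Boosting Theorem

**Theorem 1.** *If a tree is grown heaviest leaf first and its $t$ splits satisfy Assumptions 2.1 and 2.2, then*

$$t+1<2^{\Lambda},\qquad\text{where}\quad\Lambda=\frac{16\ln(K/r)}{\gamma^2(1-b)\log_2e}.$$

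*Consequently, under Assumption 2.2, the Claim holds for $0<\alpha\le2^{-cr^2}$. It holds for all $\alpha\in(0,1]$ if, in (1), $r^2$ is deleted and $1/\alpha$ is replaced by $2/\alpha$.*

**Remark 2.** The theorem says that weak splits run out. If they are available whenever $e_r>\alpha$, then error $\alpha$ is attained before $t+1$ reaches $2^\Lambda$. If they are demanded unconditionally, then the Claim holds in this range because no tree of size (1) meets its hypotheses. Theorem 2 below bounds the error directly.

Assumption 2.2 cannot be omitted.

**Proposition 2.** *For $K=2$ and $r=1$ there is a tree that grows forever, heaviest leaf first, and satisfies Assumption 2.1 with $\gamma=6/25$ and $b=1/5$, yet has $e_1\ge2/25$ at every stage.*

## 4 ALGORITHM

Two changes to the tree construction remove Assumption 2.2 and the dependence on $b$.

1. An example sent both ways follows one child, chosen by an independent fair coin. Equivalently, each copy carries half of its weight. Weights, histograms and the distribution given to the weak learner now refer to this single path. The quantities $P_R,P_L,P_R^i,P_L^i$ still describe the split before the coin is tossed.
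2. A node is *pure* if $y$ is almost surely constant there. The algorithm splits a heaviest impure leaf, and stops if there is none.

The prediction consists of the $r$ largest entries of the histogram at the end of the path. The first change is compatible with the original weak hypothesis assumption, which covers every distribution. It has no effect when $b=0$.

**Theorem 2.** *Suppose that at every impure node the weak learner returns a split with $P_R=P_L$ and advantage at least $\gamma$. Then, for every $\alpha\in(0,1]$, the algorithm has $e_r\le\alpha$ once it has stopped or has made $t$ splits with*

$$t+1\;\ge\;\left(\frac2\alpha\right)^{4\ln(K/r)/\gamma^2}.$$

For $\alpha\le1/2$ we have $(2/\alpha)^4\le(1/\alpha)^8$, and $8<16/\log_2e$. In that range Theorem 2 therefore improves on (1) with all of $c$, $r^2$ and $1-b$ deleted.

## 5 CONCLUSIONS

The LdSM boosting theorem needs correction, and the corrected versions follow from comparing $K$ fair games with one biased game. Under the averaging identity, the printed bound is valid for $\alpha\le2^{-cr^2}$ and invalid for $2^{-cr^2/8}\le\alpha<1$. We leave the interval between these ranges undecided. Dividing the weight of shared examples gives a guarantee for every target error.

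## References

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Choromanska and J. Langford. Logarithmic time online multiclass prediction. *NIPS*, 2015.

H. Daumé III, N. Karampatziakis, J. Langford and P. Mineiro. Logarithmic time one-against-some. *ICML*, 2017. arXiv:1606.04988.

Y. Jernite, A. Choromanska and D. Sontag. Simultaneous learning of trees and representations for extreme classification and density estimation. *ICML*, 2017.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58, 1999.

P. M. Long and R. A. Servedio. Martingale boosting. *COLT*, 2005.

M. Majzoubi and A. Choromanska. LdSM: Logarithm-depth streaming multi-label decision trees. *AISTATS*, PMLR 108:4247–4257, 2020. arXiv:1905.10428.

J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

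D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. arXiv:1511.05219, 2015.

E. Takimoto and A. Maruoka. Top-down decision tree learning as information based boosting. *Theoretical Computer Science*, 292, 2003.

---

# Supplementary Material

## 6 THEORETICAL PROOFS

**Proof of Lemma 1.** At each internal node, label $i$ bets on the child where $\pi(i)$ is larger, choosing the right child in a tie. It scores $+1$ if the walk moves there and $-1$ otherwise. Let $S_i$ be its total score, and put $Z_i=\exp(\delta S_i-\delta^2N/2)$.

For fixed $i$, each step multiplies the running value of $Z_i$ by a factor with conditional mean $e^{-\delta^2/2}\cosh\delta\le1$. Hence $\mathbb EZ_i\le1$.

Now draw a label $I$ from the vector at the final leaf. By the averaging identity, applied from the leaves upward, $I$ has law $\pi_u$ given that the walk visits $u$. So, given a visit to an internal node $v$, the expected score of $I$ on the next step is $\frac12\|\pi_{vR}-\pi_{vL}\|_1\ge\delta$. Summing over $v$ gives $\mathbb ES_I\ge\delta\,\mathbb EN$.

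Jensen's inequality and the bound $1/r$ on the entries now give

$$e^{\delta^2\mathbb EN/2}\;\le\;e^{\mathbb E\ln Z_I}\;\le\;\mathbb EZ_I\;\le\;\frac1r\sum_{i=1}^K\mathbb EZ_i\;\le\;\frac Kr.\qquad\blacksquare$$

**Proof of Theorem 1.** We may assume $t\ge1$. Let $d\ge1$ be the least depth of a leaf and $h$ the greatest depth of an internal node. By (2), Lemma 1 applies with $\delta=\gamma/(1+b)$. Since $N\ge d$,

$$d\le\frac{2(1+b)^2\ln(K/r)}{\gamma^2}.$$

Heaviest leaves are split first, so every internal node is at least as heavy as every final leaf. Each child has between $1/2$ and $(1+b)/2$ of its parent's weight. Therefore

$$2^{-d}\le\left(\tfrac{1+b}2\right)^h\le e^{-(1-b)h/2},$$

that is, $h\le2d\ln2/(1-b)$. It follows that

$$\log_2(t+1)\le h+1\le h+d\le\frac{2\ln(K/r)}{\gamma^2(1-b)}\,(1+b)^2(1-b+2\ln2)<\Lambda .$$

The last step holds because $(1+b)^2(1-b+2\ln2)$ increases on $[0,1]$ to the value $8\ln2=8/\log_2e$.

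Finally, the right side of (1) is at least $2^\Lambda$ when $\alpha\le2^{-cr^2}$. After the two stated changes it is at least $2^\Lambda$ for every $\alpha\in(0,1]$. $\blacksquare$

**Proof of Theorem 2.** Given $i\in y$, the path moves right with probability $\frac12(1+P_R^i-P_L^i)$. Unconditionally it moves right with probability $\frac12(1+P_R-P_L)=\frac12$. Hence

$$\pi_{vR}(i)=\pi_v(i)(1+P_R^i-P_L^i),\qquad\pi_{vL}(i)=\pi_v(i)(1-P_R^i+P_L^i).$$

So the path is a fair walk, the hypotheses of Lemma 1 hold with $\delta=\gamma$, and the algorithm proceeds level by level. Let it run indefinitely, so that every impure node is eventually split. Put $D=2\ln(K/r)/\gamma^2$ and $k=\lfloor2D\rfloor$.

Let $q$ be the probability that the walk from an impure node $v$ meets an impure node $k$ levels below $v$. Apply Lemma 1 to the subtree of $v$, cut off $k+1$ levels down. It gives $(k+1)q\le D$, so $q<1/2$. Thus the walk from the root meets an impure node at depth $jk$ with probability at most $2^{-j}$.

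Take $j=\lceil\log_2(1/\alpha)\rceil$. Then $t+1\ge(2/\alpha)^{2D}\ge2^{jk}$. There are at most $2^{jk}-1$ nodes of depth less than $jk$, so all the impure ones have been split. Pure leaves make no errors, so an error requires the walk to meet an impure node at depth $jk$. Hence $e_r\le2^{-j}\le\alpha$. If the algorithm stops earlier, all leaves are pure and $e_r=0$. $\blacksquare$

**Proof of Proposition 1.** Let $K=r2^n$, and divide the labels into blocks of size $r$ indexed by $\{0,1\}^n$. Let $x$ be uniform on $\{0,1\}^n$ and let $y$ be block $x$. Split each node of depth $j<n$ on coordinate $j+1$. These splits are balanced, with advantage $1$ and no overlap. Each label determines $x$, so they have advantage $1$ under every distribution on these examples.

A leaf of depth $j$ has weight $2^{-j}$, and its best precision is $2^{j-n}$. Therefore

$$e_r=1-(t+1)2^{-n}\qquad\text{for }t+1\le2^n.$$

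For $\alpha\ge2^{-cr^2/8}$, the right side of (1) is at most $K^{2(\ln2)^2}\le K^{0.97}$. Take $t+1=\lceil K^{0.97}\rceil$, which is at most $2^n$ for large $n$. Then (1) holds, while $e_r\to1$ as $n\to\infty$. $\blacksquare$

**Proof of Proposition 2.** Let $x$ record the label, a type (*hard* or *easy*), and an independent uniform $u\in[0,1]$. Hard examples of each label have probability $2/25$. Easy examples of the two labels have probabilities $13/25$ and $8/25$. Since $x$ contains the label, a split of advantage $1$ exists for every distribution. We use weaker splits, as the Claim permits.

At depth $j$, a hard example goes left or right according to binary digit $j+1$ of $u$. We maintain the following invariant: each node $v$ of depth $j$ has weight $(3/5)^j$, and its two labels have masses $15$ and $10$ in units of $w_v/25$. This holds at the root. Split $v$ as follows.

| | left only | both | right only |
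|---|---|---|---|
| label of mass 15 | 9 | 0 | 6 |
| label of mass 10 | 1 | 5 | 4 |

The hard examples of each label at $v$ have probability $\frac2{25}2^{-j}$, which is at most two units. They therefore fill at most one unit of each one-way entry. The easy examples can be divided according to $u$ to fill the rest.

The children receive masses $(9,6)$ and $(6,9)$, so the invariant persists. The split is balanced, with overlap $5/25$ and advantage $6/25$. Splitting level by level is splitting heaviest leaves first. For any fixed $t$, appending the routing decisions to $x$ makes all the splits linear.

A hard example reaches a single leaf, and that leaf is independent of its label. Any prediction based on the leaves reached is therefore wrong on half of the hard examples. Hence $e_1\ge2/25$ for every $t$. $\blacksquare$
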